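# An Exact Limit on Force Amplification under Delay or Sampling, with Application to Powered Upper-limb Control under Unknown Passive Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a powered exoskeleton can amplify its operator while remaining stable with every passive operator and every passive environment. The controller has a reaction time $T>0$ caused by delay or sampling. The robot has $n$ degrees of freedom and nonlinear inertia. Its drive and the operator's grip are linear and passive, and the interaction forces are not bounded in advance.

The limit is $\alpha^*=(\sqrt\rho+\sqrt{1+\rho})^2$, where $\rho$ depends only on the drive, the grip and $T$. No deterministic causal controller, linear or not, is stable if it keeps a larger ratio available after every history. Conversely, for a pure delay, a strictly dissipative grip and a minimum-phase actuator, every ratio between $1$ and $\alpha^*$ is achieved by a linear controller that needs no inertia model and no environmental force sensor.

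For viscous damping $b$ and a grip of stiffness $k$ and damping $c$, we obtain $\rho=(b/c)\cos^2\beta$, where $\beta\tan\beta=kT/c$. In this case a filter-and-hold controller attains the limit. With the best $c$, the limit grows as $1.82\,b/(kT)$.

## I. Introduction

Powered upper-limb exoskeletons allow a worker to carry loads that would otherwise be too heavy. Their basic figure of merit is the amplification ratio $\alpha$: the worker should feel only the fraction $1/\alpha$ of the load. It has been known since Kazerooni's extenders [2] that raising this ratio endangers stability.

The scenario considered here is that of Kim et al. [1]. An operator holds an instrumented handle, the payload is unknown, and contacts with the environment are not measured. The controller in [1] hides the payload as its gain tends to infinity, and its error at finite gain is bounded in inverse proportion to the gain. The authors note that bandwidth and noise restrict the gain in practice. This leaves open how large the gain can be, and whether another controller could do better.

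Two difficulties arise in answering this. First, a true limit must cover nonlinear, adaptive and switching controllers, so it cannot rest on transfer functions. Second, an amplifier is active by design, so the usual one-port passivity test does not decide the question.

This paper resolves both with an argument modeled on Carnot's theorem. During one reaction time, the environment can send energy backward through the mechanism to the operator, and the controller cannot prevent it. Let $\eta$ be the best efficiency of this transfer. If $\alpha\eta>1$, then lifting and backward transfer together form a cycle that releases energy indefinitely. Hence $\alpha\le1/\eta$. An interpolation argument shows that, under the hypotheses of Theorem 2, there is no other obstruction.

Section II states the problem and reviews related work. Section III examines the controller of [1] with a delay. Section IV presents the main results, which are proved in Section V. Section VI gives a numerical illustration, Section VII treats joint-space implementation, and Section VIII concludes.

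## II. Problem Statement and Related Work

### A. Problem Statement (controller specification)

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L_2(0,\infty)$, and add the subscript $T$ for $\mathcal L_2(0,T)$. Transfer matrices act as causal convolutions from zero initial state, and $\operatorname{He}X=(X+X^*)/2$.

The robot has task-space position $p\in\mathbb R^n$ and velocity $v=\dot p$, and obeys

$$\Lambda(p)\dot v+\Gamma(p,v)v+Zv=f_a+f_h+f_e. \tag{1}$$

Here $f_a$, $f_h$ and $f_e$ are the actuator, handle and environmental forces, and $Z$ is the impedance of the unpowered drive. The payload, any friction beyond $Z$, and gravity (with height bounded below) are counted in $f_e$.

The operator's arm moves with velocity $w$. It acts through a grip, made of soft tissue, padding and the sensor, with admittance $Y$:

$$w=v+Yf_h. \tag{2}$$

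**Assumption 1.** $\Lambda$ is $C^1$ with $\underline mI\preceq\Lambda\preceq\overline mI$ and $\underline m>0$. $\Gamma$ is continuous and $\dot\Lambda-2\Gamma$ is skew-symmetric. $Y$ and $Z$ are stable proper real rational matrices with $\operatorname{He}Y(j\omega)\succeq0$ and $\operatorname{He}Z(j\omega)\succeq0$. The grip does not creep, that is, $Y(0)=0$.

A *motion* is a pair $(f_h,v)$ in which $f_h$ is locally square integrable, $v$ is locally absolutely continuous, and $v(0)=0$. A *history* is a motion on an interval $[0,t_0]$ with $v(t_0)=0$. To *rest* means to continue a history with $f_h=v=0$.

A *controller* is any deterministic causal map from motions to locally square integrable forces $f_a$. Given a motion and a controller, (1) and (2) determine $f_e$ and $w$. A controller that also reads $p$, $w$ or $f_e$ therefore induces such a map whenever its loop is well posed.

The work done by the operator and by the environment is

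$$\begin{aligned}E_h(t)&=\int_0^tf_h^Tw=\int_0^tf_h^T(v+Yf_h),\\ E_e(t)&=\int_0^tf_e^Tv=\tfrac12v^T\Lambda v+\int_0^t(Zv-f_h-f_a)^Tv.\end{aligned} \tag{3}$$

Neither changes during a rest. The specification has three parts.

**Definition 1 (Reaction time).** A controller has reaction time $T>0$ if there is an unbounded set of *blind instants* $t_b$ such that $f_a$ on $[t_b,t_b+T)$ depends only on the motion on $[0,t_b]$.

This covers a delay $T$, a sampling period $T$, and a sampling period and computation delay whose sum is $T$.

**Definition 2 (Stability).** A controller is stable if $v$ is bounded along every motion for which $E_h$ and $E_e$ are bounded above.

Passive systems with finite initial energy produce only such motions. Conversely, each such motion is produced by two causal passive systems: let them replay $w$ and $f_e$, and switch off if their work reaches a level above its supremum along the motion. Definition 2 thus expresses stability with all passive operators and environments, including nonlinear and time-varying ones.

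**Definition 3 (Sustained ratio).** A controller sustains the ratio $\alpha$ if there are constants $A,L>0$ such that every history can be continued to a longer history with

$$\Delta E_h\le A,\qquad \Delta E_e\le-\alpha A, \tag{4}$$

and with both increments at most $L$ at all intermediate times. Such a continuation is called a *lift*.

In words, whatever happened earlier, the operator has some way to deliver $\alpha A$ joules to the load by spending at most $A$ joules. The lift may be arbitrarily slow and may begin with an arbitrarily long rest.

### B. Related Work

The conflict between amplification and stability was analyzed in [2] for a particular extender architecture. Coupled stability and the limits of force feedback were studied in [3], [4], and a nonlinear converse passivity theorem for one port is given in [10]. Later work derives limits and tuning rules for given linear structures, or designs controllers for a specified range of human and environmental impedances [5]–[9]. We are not aware of an earlier result that gives the best amplification ratio over all controllers.

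The closest result in form is the Colgate–Schenkel condition for a sampled virtual wall [11], which has an analogue for scaled teleoperators [12]. These conditions analyze given controllers. Time-domain passivity control [16] and energy tanks modify the control action when an energy account runs low. Theorem 1 below implies that, above $\alpha^*$, a stable scheme of this kind must withhold its assistance after some history.

Several ingredients are borrowed:

- Scaled energy balances appear in [13], [14], and a series element that bounds the operator's impedance appears in [15].
- The algebraic form of $\alpha^*$ is that of the maximum efficiency of a linear energy converter [17].
- The synthesis uses commutant lifting [18], [19], as in $\mathcal H_\infty$ control of delay systems [20]. The operator norm behind (21) is classical in that theory.
- In $\mathcal H_\infty$ control of linear plants, nonlinear controllers are known not to improve the optimum [21], and sampling is known to cost as much as an equal delay [22].

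The contribution here is the bound for arbitrary controllers with two independent passive terminations, the proof that it is sharp, and its closed form.

## III. Passivity-based Admittance Controller with Delay

On one axis, the controller of [1] is

$$f_a=K(\dot e_{nr}+K_Pe_{nr}),\qquad M_n\ddot p_n+D_n\dot p_n=f_h-K^{-1}f_a,$$

with $e_{nr}=p_n-p$ and positive parameters. Eliminating $p_n$ and delaying the output gives

$$f_a=e^{-sT}\frac{K(s+K_P)}{M_ns^2+(D_n+1)s+K_P}\,\big[f_h-(M_ns+D_n)v\big]. \tag{5}$$

**Definition 4 (Static ratio).** A controller has static ratio $\alpha$ if it is linear, is bounded on $\mathcal L_2$, and satisfies

$$\|f_a-(\alpha-1)f_h\|\le\kappa\big(\|\dot f_h\|+\|v\|\big) \tag{6}$$

for some $\kappa$ and all $f_h,v\in C_c^\infty(0,\infty)$.

Both transfer functions in (5) are stable and bounded, and the one from $f_h$ equals $K+O(s)$ near $s=0$. Hence (5) has static ratio $1+K$. The model shaping limit $K\to\infty$ of [1] is therefore a limit of infinite amplification.

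*Motivating example:*

Let $n=1$ and $Z=b$, and let the grip be a spring $k$ in parallel with a damper $c$. The arm is motionless and $p(0)=0$, so $f_h=-kp-cv$. Take any controller with static ratio $\alpha$ and reaction time $T$.

The environment moves the robot smoothly to $p=1$ over a long time $1/\epsilon$, and holds it there until a blind instant. If it held the robot for a further time $T$ and then returned it equally slowly, (6) would give $\|f_a-(\alpha-1)f_h\|=O(\sqrt\epsilon)$. Instead, it returns the robot to $p=0$ within time $T$ at nearly constant speed. Until the end of this return, $f_a$ is the same in both cases.

Up to arbitrarily small errors, the actuator absorbs $(\alpha-1)k/2$ on the way out and delivers $(\alpha-1)k$ on the way back. The dampers absorb $(b+c)/T$. The environment therefore gains energy unless

$$\alpha\le1+\frac{2(b+c)}{kT}. \tag{7}$$

So high gain destroys passivity even when the operator does nothing. ∎

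## IV. The Amplification Limit

### A. Preliminaries

Static amplification is a special case of Definition 3.

**Lemma 1.** Under Assumption 1, a controller with static ratio $\alpha$ sustains every ratio $\alpha'<\alpha$.

*Proof.* Take $\phi\in C_c^\infty((0,1);\mathbb R^n)$ with $\|\phi\|=1$. After the given history, rest until a time $t_1$. Then apply $f_h(t)=\phi(\epsilon(t-t_1))$ and $v=\epsilon f_h$. For these signals, $\langle f_h,v\rangle=1$, while $\|\dot f_h\|$ and $\|v\|$ are $O(\sqrt\epsilon)$.

The matrix $\operatorname{He}Y(j\omega)$ is smooth, bounded, positive semidefinite and zero at $\omega=0$, so it is $O(\omega^2)$. Hence $\langle f_h,Yf_h\rangle=O(\epsilon)$. For the zero history, (3) and (6) now give

$$\Delta E_h=1+O(\epsilon),\qquad\Delta E_e=-\alpha+O(\epsilon),$$

uniformly in $t_1$. For fixed $\epsilon$, the Cauchy–Schwarz inequality bounds the intermediate increments, also uniformly in $t_1$.

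A general history adds the responses of $Y$, $Z$ and the controller to that history. These lie in $\mathcal L_2$, so their effect on the increments tends to zero as $t_1\to\infty$. Choose $A>1$ with $\alpha'A<\alpha$, then $\epsilon$ small, and finally $t_1$ large. Only $t_1$ depends on the history. ∎

Two causal operators *agree on $[0,T]$* if they induce the same operator on $\mathcal L_2(0,T)$. We use the following form of the theorem of Sarason and Sz.-Nagy–Foias [18], [19].

**Lifting theorem.** Let $\Sigma$ be a proper real rational matrix, and let $\|\Sigma\|_T$ be its operator norm on $\mathcal L_2(0,T)$. There is a real $\tilde\Sigma\in\mathcal H_\infty$ that agrees with $\Sigma$ on $[0,T]$ and satisfies $\|\tilde\Sigma\|_\infty=\|\Sigma\|_T$.

Stability of $\Sigma$ is not needed, because its impulse response can first be cut off at $T$.

### B. The limit for general drives and grips

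Define

$$\rho=\inf\frac{\langle f,Yf\rangle\,\langle v,Zv\rangle}{\langle f,v\rangle^2},\qquad \alpha^*=\big(\sqrt\rho+\sqrt{1+\rho}\big)^2. \tag{8}$$

The infimum is over $f,v\in\mathcal L_2$ such that $v=0$ after time $T$ and $\langle f,v\rangle\ne0$. Equivalently, $\alpha^*$ is the solution $\alpha\ge1$ of $(\alpha-1)^2=4\alpha\rho$.

**Theorem 1 (Amplification limit).** Under Assumption 1, a controller that has reaction time $T$ and sustains a ratio $\alpha>\alpha^*$ is not stable.

*Proof.* See Section V-A. ∎

The controller in Theorem 1 may know $\Lambda$ exactly, measure $f_e$, and add any amount of virtual damping. By Lemma 1, the theorem applies to (5) whenever $K>\alpha^*-1$. This does not contradict [1], where there is no delay and the human force is an external $\mathcal L_2$ input.

The next theorem shows that the bound is sharp.

**Theorem 2 (Achievability).** In addition to Assumption 1, suppose that:

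1. the grip is strictly dissipative, meaning that $\operatorname{He}Y(j\omega)\succeq\epsilon_0\frac{\omega^2}{1+\omega^2}I$ for some $\epsilon_0>0$ and all $\omega$;
2. the actuator is minimum phase, meaning that $f_a=Gu$, where $G$ is stable, proper and real rational, and $(s+1)^{-d}G^{-1}\in\mathcal H_\infty$ for some integer $d\ge1$.

Then for every $\alpha\in(1,\alpha^*)$ there are $\delta>0$ and $\mathcal K\in\mathcal H_\infty$, depending only on $Y,Z,G,T$ and $\alpha$, with the following properties. The controller $u=e^{-sT}\mathcal K(f_h,v)$ has static ratio $\alpha$, and every motion satisfies

$$\tfrac12v^T\Lambda v+\delta\int_0^t|v|^2\le\alpha E_h(t)+E_e(t). \tag{9}$$

In particular, this controller is stable.

*Proof.* See Section V-B. ∎

**Remark 1.** Consider a stroke $(f,v)$ as in (8), and put

$$P=-\langle f,v\rangle,\qquad D=\langle f,Yf\rangle,\qquad R=\langle v,Zv\rangle. \tag{10}$$

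With the motor off and the robot at rest at both ends, the environment pays $P+R$ and the operator receives $P-D$. Optimizing the relative scale of $f$ and $v$ gives

$$\frac1{\alpha^*}=\sup_{P>0}\frac{P-D}{P+R}.$$

This is the efficiency $\eta$ of Section I. Inertia is lossless and does not enter. ∎

**Remark 2.** Let $e$ be a unit vector. Rapidly oscillating signals $f=v$ in the direction $e$ give

$$\rho\le e^TY(\infty)e\cdot e^TZ(\infty)e.$$

So $\alpha^*$ stays bounded as $T\to0$ for fixed hardware.

For example, a motor with mass $m_m$ and damping $b_m>0$, behind a transmission with stiffness $k_t$ and damping $c_t$, has

$$G=\frac{c_ts+k_t}{m_ms^2+(b_m+c_t)s+k_t},\qquad Z=(m_ms+b_m)G.$$

Here $Z(\infty)=c_t$. If the transmission is lossless, then $\alpha^*=1$, however large the motor damping is. ∎

### C. The limit for a spring-damper grip

Now let $Z=B$ be constant, symmetric and positive definite, with smallest eigenvalue $b$. Let the grip deflection $x$ satisfy

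$$c\dot x+kx=f_h,\qquad\dot x=w-v,\qquad x(0)=0, \tag{11}$$

with $k,c>0$. Thus $Y=\frac{s}{cs+k}I$. Let $\beta\in(0,\pi/2)$ be the solution of $\beta\tan\beta=kT/c$.

**Theorem 3 (Closed form and optimal controller).** For this drive and grip, and under Assumption 1,

$$\rho=\frac bc\cos^2\beta. \tag{12}$$

For $\alpha\ge1$, the sampled controller

$$f_a(t)=(\alpha-1)\,kx(iT),\qquad iT\le t<(i+1)T, \tag{13}$$

has reaction time $T$ and static ratio $\alpha$. It is stable if and only if $\alpha\le\alpha^*$, that is,

$$\boxed{\;b\ \ge\ b_\alpha:=\frac{(\alpha-1)^2}{4\alpha}\,\frac{c}{\cos^2\beta}\;} \tag{14}$$

Moreover, every motion satisfies

$$\tfrac12v^T\Lambda v+\tfrac12\alpha k|x|^2+(b-b_\alpha)\int_0^t|v|^2\le\alpha E_h(t)+E_e(t). \tag{15}$$

*Proof.* See Section V-C. ∎

*Revisiting the motivating example:*

Eliminating $c$ from (12) gives $4\rho=\frac{b}{kT}\,2\beta\sin2\beta$. The maximum of $2\beta\sin2\beta$ is $1.8197\ldots$, and it is reached at $c\approx0.613\,kT$. Since $\alpha^*+1/\alpha^*=2+4\rho$, the best grip damping yields

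$$\alpha^*+\frac1{\alpha^*}=2+1.8197\ldots\,\frac b{kT}. \tag{16}$$

At this damping and for large $b/(kT)$, the bound (7) exceeds $\alpha^*$ by about ten percent. In that regime, stability with every passive operator costs little more than passivity with a motionless one. ∎

In summary, the optimal controller takes two steps.

1. Pass the measured handle force through the filter $k/(cs+k)$, whose output is $kx$.
2. Sample this output, multiply it by $\alpha-1$, and hold it for one period.

## V. Theoretical Derivation

### A. Amplification Limit (Proof of Theorem 1)

Let $A$ and $L$ be as in Definition 3. We construct a motion with $E_h$ and $E_e$ bounded above and $v$ unbounded.

**Step 1: the backward stroke.** Since $\alpha>\alpha^*$, we have $\alpha>1$ and $(\alpha-1)^2>4\alpha\rho$. In the notation (10), some stroke therefore satisfies $(\alpha-1)^2P^2>4\alpha DR$.

The quadratic form $\alpha Dy_1^2-(\alpha-1)Py_1y_2+Ry_2^2$ then takes a negative value. After rescaling $f$ and $v$ separately, we obtain

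$$\alpha D+R<(\alpha-1)P.$$

This strict inequality persists under small $\mathcal L_2$ perturbations. We may thus take the stroke to be $(f^\circ,v^\circ)$ with $f^\circ\in C_c^\infty(0,\infty)$ and $v^\circ\in C_c^\infty(0,T)$.

Because $D,R\ge0$, the inequality gives $0<P+R<\alpha(P-D)$. Multiplying both signals by a common factor, we arrange that

$$P-D>A,\qquad\delta:=\alpha A-(P+R)>0. \tag{17}$$

**Step 2: one cycle.** We claim that every history can be continued to a history at least one time unit longer with

$$\Delta E_h\le0,\qquad\Delta E_e\le-\delta. \tag{18}$$

We also claim that the intermediate increments are at most a constant $L_1$ that does not depend on the history.

Let $y$ and $z$ be the responses of $Y$ and $Z$ to the history extended by zero. Both lie in $\mathcal L_2$. Rest for at least one time unit, until a blind instant $t_b$ so late that

$$\|f^\circ\|\,\|y\|_{\mathcal L_2(t_b,\infty)}\le P-D-A.$$

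Measure time from $t_b$. On $[0,T)$, the function $h=f_a-z$ is square integrable and does not depend on how the motion continues. Put

$$g(t)=\int_0^th^Tv^\circ\quad(0\le t\le T),\qquad g_0=\|Z\|_\infty\|v^\circ\|^2+2\delta.$$

*Case (a): $\max|g|\le g_0$.* Choose $\sigma=\pm1$ with $\sigma g(T)\ge0$. Apply $(f_h,v)=\sigma(f^\circ,v^\circ)$ until both signals have ended. By (3) and (17),

$$\Delta E_h=D-P+\sigma\langle f^\circ,y\rangle\le-A,\qquad\Delta E_e=R+P-\sigma g(T)\le\alpha A-\delta.$$

Follow this by a lift. Adding (4) gives (18).

*Case (b): $\max|g|>g_0$.* Let $t^*<T$ be the first time at which $|g|=g_0$, and let $\sigma$ be the sign of $g(t^*)$. Apply $f_h=0$ and $v=\sigma\chi v^\circ$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,t^*]$. Let $\chi$ fall to zero so quickly that $\int_{t^*}^T\chi|h^Tv^\circ|\le\delta$. Then $\Delta E_h=0$ and

$$\Delta E_e\le\|Z\|_\infty\|v^\circ\|^2-g_0+\delta=-\delta.$$

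So (18) holds without a lift.

During the stroke, in either case, (3) gives

$$\begin{aligned}\Delta E_h&\le\|f^\circ\|\big(\|v^\circ\|+\|Y\|_\infty\|f^\circ\|\big)+P,\\ \Delta E_e&\le\tfrac12\overline m\max|v^\circ|^2+\|Z\|_\infty\|v^\circ\|^2+\|f^\circ\|\|v^\circ\|+g_0+\delta.\end{aligned}$$

A lift adds at most $L$ to each. This proves the claim.

**Step 3: converting energy into speed.** After the $i$th cycle, rest until a blind instant and define $h$ as above. With $f_h=0$, apply a smooth velocity pulse that lasts less than $T$ and has peak speed $\sqrt{i\delta/\overline m}$. Make it so short that

$$\|Z\|_\infty\|v\|_T^2+\|h\|_T\|v\|_T\le\delta/2.$$

The pulse leaves $E_h$ unchanged. It raises $E_e$ by at most $\delta/2$ in total, and by at most $(i+1)\delta/2$ at intermediate times.

Start from the zero history and alternate cycles and pulses. Just before the $i$th pulse,

$$E_h\le0,\qquad E_e\le-i\delta+(i-1)\delta/2=-(i+1)\delta/2.$$

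Thus $E_h,E_e\le0$ during every pulse, and $E_h,E_e\le L_1$ during every cycle. Each cycle lasts at least one time unit, so the motion is defined on $[0,\infty)$. Its peak speeds tend to infinity. ∎

### B. Achievability (Proof of Theorem 2)

The proof first establishes an energy inequality on $[0,T]$, where the controller cannot act. It then extends the inequality to all times and reads the controller off the extension.

**Step 1: the inequality on $[0,T]$.** The rational spectral density $(1+\omega^{-2})\operatorname{He}Y(j\omega)$ is bounded, because $\operatorname{He}Y=O(\omega^2)$. It is uniformly positive by hypothesis 1. Spectral factorization [23] therefore gives

$$\operatorname{He}Y(j\omega)=W(j\omega)^*W(j\omega),\qquad W=\frac s{s+1}W_0,$$

where $W_0$ and $W_0^{-1}$ are stable, proper and real rational.

Let $\xi$ and $v$ be supported in $[0,T]$, and put $f_\epsilon=\frac{s+1}{s+\epsilon}W_0^{-1}\xi$. Then

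$$\langle f_\epsilon,Yf_\epsilon\rangle=\Big\|\frac s{s+\epsilon}\xi\Big\|^2\le\|\xi\|^2,$$

and $f_\epsilon\to W^{-1}\xi$ in $\mathcal L_2(0,T)$ as $\epsilon\to0$. Hence (8) gives

$$\rho\,\langle W^{-1}\xi,v\rangle_T^2\le\|\xi\|_T^2\,\langle v,Zv\rangle_T.$$

Since $1<\alpha<\alpha^*$, we have $\rho>0$ and $\mu:=(\alpha-1)/(2\sqrt{\alpha\rho})<1$. Taking $f=v$ in (8) also gives $\langle v,Zv\rangle_T\ge\rho\|v\|_T^2/\|Y\|_\infty$.

Define the proper rational matrix $\Psi=\big[\tfrac{\alpha-1}{\sqrt\alpha}W^{-1}\ \ Z\big]$. The two inequalities above imply, for some $\delta_0>0$,

$$\begin{aligned}\|\xi\|_T^2+\langle\Psi(\xi,v),v\rangle_T&\ge(1-\mu)\big(\|\xi\|_T^2+\langle v,Zv\rangle_T\big)\\&\ge\delta_0\big(\|\xi\|_T^2+\|v\|_T^2\big).\end{aligned} \tag{19}$$

**Step 2: extension.** Put

$$y=\Psi(\xi,v),\qquad a=(y+v)/2,\qquad r=(y-v)/2.$$

The matrix $I+Z(\infty)$ is invertible. So the map $(\xi,v)\mapsto(\xi,a)$ has a proper rational inverse, and $r=\Sigma(\xi,a)$ for a proper rational $\Sigma$. The left side of (19) equals $\|\xi\|_T^2+\|a\|_T^2-\|r\|_T^2$. The right side dominates a positive multiple of $\|\xi\|_T^2+\|a\|_T^2$. Thus $\|\Sigma\|_T<1$.

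The lifting theorem provides $\tilde\Sigma=[\tilde\Sigma_1\ \ \tilde\Sigma_2]$ that agrees with $\Sigma$ on $[0,T]$ and has $\|\tilde\Sigma\|_\infty<1$. Define $\tilde\Psi=[\tilde\Psi_1\ \ \tilde\Psi_2]\in\mathcal H_\infty$ by reversing the transformation:

$$a=(I-\tilde\Sigma_2)^{-1}(v+\tilde\Sigma_1\xi),\qquad\tilde\Psi(\xi,v)=2a-v.$$

On $[0,T]$, this $a$ is the unique solution of $a-v=\Sigma(\xi,a)$. Hence $\tilde\Psi$ agrees with $\Psi$ on $[0,T]$.

For almost every $\omega$ and all $\xi,v\in\mathbb C^n$, the same algebra gives

$$|\xi|^2+\operatorname{Re}v^*\tilde\Psi(j\omega)(\xi,v)\ge(1-\|\tilde\Sigma\|_\infty^2)(|\xi|^2+|a|^2)\ge\delta_1(|\xi|^2+|v|^2)$$

for some $\delta_1>0$. The last step uses $|v|\le|\xi|+2|a|$.

On $\mathcal L_2(0,T)$, the operator $\Sigma$ is $\Sigma(\infty)$ plus a compact operator, so $\|\Sigma(\infty)\|\le\|\Sigma\|_T<1$. An inequality of the same form therefore holds for $\Psi(\infty)$. By continuity, it holds for $\Psi(j\omega)$ when $|\omega|$ exceeds some $\Omega>0$.

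**Step 3: the controller.** Define

$$\mathcal C=\big[(\alpha-1)I-\sqrt\alpha\,\tilde\Psi_1W\quad\ Z-\tilde\Psi_2\big]\in\mathcal H_\infty.$$

This operator agrees with zero on $[0,T]$, so $\mathcal C\in e^{-sT}\mathcal H_\infty$. For $f,v\in\mathbb C^n$, with all matrices evaluated at $j\omega$, put

$$q(\mathcal C)=\alpha|Wf|^2+\operatorname{Re}v^*\big[(\alpha-1)f+Zv-\mathcal C(f,v)\big],\qquad\nu=|Wf|^2+|v|^2.$$

Step 2, applied with $\xi=\sqrt\alpha Wf$, yields $\delta>0$ such that

$$q(\mathcal C)\ge2\delta\nu\ \text{ for almost every }\omega,\qquad q(0)\ge2\delta\nu\ \text{ for }|\omega|>\Omega. \tag{20}$$

**Step 4: finite actuator bandwidth.** For $0<\epsilon<1$, let

$$\vartheta(s)=\frac1N\sum_{i=1}^N(1+\epsilon^is)^{-d}.$$

Then $|1-\vartheta(j\omega)|\le d\epsilon|\omega|$. At any frequency, at most one of the numbers $\epsilon^i|\omega|$ lies in $(\epsilon^{1/2},\epsilon^{-1/2})$. Every other term of the sum is within $d\sqrt\epsilon$ of $0$ or $1$. So $\vartheta(j\omega)$ is within $1/N+d\sqrt\epsilon$ of some $\theta\in[0,1]$.

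For $|\omega|\le\Omega$, we have $|\omega||f|=O(|Wf|)$, and therefore $|q(\vartheta\mathcal C)-q(\mathcal C)|=O(\epsilon)\nu$.

For $|\omega|>\Omega$, (20) gives

$$q(\theta\mathcal C)=\theta q(\mathcal C)+(1-\theta)q(0)\ge2\delta\nu.$$

In this range $|f|=O(|Wf|)$, so $|q(\vartheta\mathcal C)-q(\theta\mathcal C)|=O(1/N+\sqrt\epsilon)\nu$.

Consequently, for large $N$ and small $\epsilon$, we have $q(\vartheta\mathcal C)\ge\delta\nu$ almost everywhere. Set $e^{-sT}\mathcal K=G^{-1}\vartheta\mathcal C$. Hypothesis 2 gives $\mathcal K\in\mathcal H_\infty$, and the actuator force is $f_a=\vartheta\mathcal C(f_h,v)$.

**Step 5: conclusion.** By (3),

$$\alpha E_h+E_e=\tfrac12v^T\Lambda v+\int_0^t\Big(\alpha f_h^TYf_h+\big[(\alpha-1)f_h+Zv-f_a\big]^Tv\Big).$$

Cut off $f_h$ and $v$ at time $t$. By causality and Parseval's identity, the integral equals $\frac1{2\pi}\int q(\vartheta\mathcal C)\,d\omega$, evaluated on the Fourier transforms of the cut-off signals. This proves (9).

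Finally, both $W(j\omega)$ and $1-\vartheta(j\omega)$ are $O(|\omega|)$. The transfer matrix from $f_h$ to $f_a$ is thus $(\alpha-1)I+O(|\omega|)$, which gives (6). ∎

### C. Closed Form and Optimal Controller (Proof of Theorem 3)

**Lemma 2.** If $x(0)=0$, $\dot x\in\mathcal L_2$ and $0<t\le T$, then

$$\int_0^t|c\dot x+kx|^2\le\frac{c^2}{\cos^2\beta}\int_0^t|\dot x|^2. \tag{21}$$

On the full interval $[0,T]$, equality holds when $x$ is a constant vector times $\sin(\beta t/T)$.

*Proof.* Extending $\dot x$ by zero, we may work on $[0,T]$. Let $\lambda=\beta/T$, so that $k=c\lambda\tan\beta$. Integration by parts, with $|x(t)|^2=o(t)$ at the origin, gives

$$0\le\int_0^T|\dot x-\lambda\cot(\lambda t)x|^2\,dt=\|\dot x\|_T^2-\lambda^2\|x\|_T^2-\lambda\cot\beta\,|x(T)|^2.$$

Therefore

$$\begin{aligned}\|c\dot x+kx\|_T^2&=c^2\|\dot x\|_T^2+c^2\tan^2\beta\,\big(\lambda^2\|x\|_T^2+\lambda\cot\beta\,|x(T)|^2\big)\\&\le c^2(1+\tan^2\beta)\|\dot x\|_T^2.\end{aligned}$$

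The first integral vanishes for the stated $x$. ∎

**The value of $\rho$.** Let $f\in\mathcal L_2$, and let $x$ solve $c\dot x+kx=f$ with $x(0)=0$. Then $\langle f,Yf\rangle=c\|\dot x\|^2$. For $v$ supported in $[0,T]$, Lemma 2 gives

$$\langle f,v\rangle^2\le\|f\|_T^2\|v\|^2\le\frac c{b\cos^2\beta}\,\langle f,Yf\rangle\langle v,Bv\rangle.$$

To approach equality, let $e$ be an eigenvector of $B$ for the eigenvalue $b$. Take $x=e\sin(\beta t/T)$ on $[0,T]$, and let $x$ return to zero arbitrarily slowly afterward. Take $v=f$ on $[0,T]$. This proves (12).

**The static ratio.** Let $\tilde f(t)=f_h(t)-kx(iT)$ on the $i$th sampling interval, so that $(\alpha-1)f_h-f_a=(\alpha-1)\tilde f$. Applying Lemma 2 to $x-x(iT)$ on each interval and summing gives

$$\int_0^t|\tilde f|^2\le\frac{c^2}{\cos^2\beta}\int_0^t|\dot x|^2\qquad\text{for all }t. \tag{22}$$

By (11), $\|\dot x\|\le\|f_h\|/c$, so the controller is bounded on $\mathcal L_2$. For $f_h\in C_c^\infty(0,\infty)$ we also have $\|\dot x\|\le\|\dot f_h\|/k$, so (6) holds. The sampling instants are blind instants.

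**Stability.** From (3) and (11),

$$\alpha E_h+E_e=\tfrac12v^T\Lambda v+\tfrac12\alpha k|x|^2+\int_0^t\big(\alpha c|\dot x|^2+v^TBv+(\alpha-1)\tilde f^Tv\big).$$

Young's inequality and (22) give

$$(\alpha-1)\Big|\int_0^t\tilde f^Tv\Big|\le\alpha c\int_0^t|\dot x|^2+b_\alpha\int_0^t|v|^2. \tag{23}$$

This proves (15), and hence stability for $\alpha\le\alpha^*$. For $\alpha>\alpha^*$, Lemma 1 and Theorem 1 show that the controller is not stable. ∎

## VI. Numerical Illustration using a 1 DoF Model

The values below are evaluations of the formulas for $b=1000$ Ns/m, $k=10^4$ N/m and $T=2$ ms. The parameters are illustrative, and no experiments were performed.

### A. Performance limit

| $c$ (Ns/m) | $\beta$ | $\rho$ | Exact limit $\alpha^*$ | Bound (7) |
|---|---|---|---|---|
| 1 | 1.496 | 5.6 | 24 | 101 |
| 12.3 | 1.014 | 22.7 | 93 | 102 |
| 100 | 0.433 | 8.2 | 35 | 111 |

Both too little and too much grip damping reduce the limit. With the best value, a 25 kg payload can be made to feel like about 0.27 kg.

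The reduction also applies in motion. With (13), equation (1) becomes

$$\frac1\alpha\big(\Lambda\dot v+\Gamma v+Bv-f_e\big)=f_h-\frac{\alpha-1}\alpha\tilde f.$$

For smooth $f_h$ starting from zero, (22) gives $\|\tilde f\|\le\frac T{\beta\sin\beta}\|\dot f_h\|$. At the best damping, this coefficient is about $1.16\,T$.

### B. Wall sticking effect

A standard admittance controller keeps pressing on a wall after the operator reverses the force, for a time that grows with the duration of the push [1]. Controller (13) does not.

Suppose that $f_h\le F$ until time $t_0$ and $f_h\le-F$ afterward, where $F>0$. By (11),

$$kx(t)\le-F+2Fe^{-k(t-t_0)/c}\qquad(t\ge t_0).$$

Hence $f_h+f_a<0$ for all $t\ge t_0+T+(c/k)\ln2$. This reversal time is about $1.43\,T$ at the best damping. It depends neither on $\alpha$ nor on the duration of the push.

## VII. Powered Upper-Limb Control

On an actual arm, the damping acts at the joints and the Jacobian is also sampled. Consider

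$$M(q)\ddot q+C(q,\dot q)\dot q+B_q\dot q=\tau_a+J^T(q)f_h+\tau_e,\qquad v=J(q)\dot q,$$

with $\dot M-2C$ skew-symmetric, $\dot q(0)=0$, and the grip (11). Apply

$$\tau_a(t)=(\alpha-1)\,J^T(q(iT))\,kx(iT),\qquad iT\le t<(i+1)T.$$

The following condition is sufficient for the energy bound, and we do not claim that it is necessary. It allows redundant arms and singular configurations.

**Proposition 1.** Let $\alpha\ge1$, and let $J$ be Lipschitz with constant $\ell$. Suppose that, for all $q$,

$$B_q\succeq b_\alpha J^T(q)J(q)+\tfrac12(\alpha-1)\ell FT\,I. \tag{24}$$

Then every trajectory with $|f_h|\le F$ satisfies

$$\tfrac12\dot q^TM\dot q+\tfrac12\alpha k|x|^2\le\alpha E_h+\int_0^t\tau_e^T\dot q.$$

*Proof.* The energy balance of Section V-C holds with $\dot q^TB_q\dot q$ in place of $v^TBv$, and with the additional integrand

$$(\alpha-1)\,kx(iT)^T\big[J(q)-J(q(iT))\big]\dot q.$$

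By (11), $|kx|\le F$. On any initial part of a sampling interval,

$$\int|q-q(iT)|\,|\dot q|\le\tfrac12\Big(\int|\dot q|\Big)^2\le\tfrac T2\int|\dot q|^2.$$

The second term of (24) therefore covers the additional integrand. The first term covers the last term of (23). ∎

## VIII. Conclusion

This paper determined the amplification limit of a robot with nonlinear inertia and a linear passive drive and grip, controlled with a positive reaction time. The limit is the reciprocal of the backward efficiency of the unpowered mechanism over one reaction time. No deterministic causal controller that is stable with all passive operators and environments can sustain more.

Linear controllers approach the limit under a pure delay when the grip is strictly dissipative and the actuator is minimum phase. For viscous damping and a spring-damper grip, a sampled proportional controller attains it, and (14) is the exact design condition.

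The instability in Theorem 1 uses time-varying passive terminations adapted to the controller, with no bound on their forces or travel. A smaller class, such as linear time-invariant terminations, may admit a larger ratio. The exact limit for such a class is not determined here.
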